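# PARETO TYPE WEAK DUALITY AND THE SIZE OF CERTIFICATES FOR PSEUDOCONVEX VECTOR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a program with $k\ge3$ pseudoconvex objectives in $n\ge k-1$ variables, Weir's 'Pareto' type weak duality bounds the efficient frontier to within $\varepsilon$ using order $\varepsilon^{-(k-1)}$ dual points. We determine how far this can be improved by any bound based on values and gradients of the objectives. For programs on convex bodies with uniform two-sided gradient bounds, and uniform multiplier and rank conditions on a fixed portion of the frontier, the worst-case number of points needed is $\varepsilon^{-\alpha+o(1)}$. The exponent $\alpha$ is an explicit function of $n$ and $k$, and it equals $k-1$ if and only if $n\ge3k-5$.

*Mathematics subject classification*: primary 90C29; secondary 90C26, 90C46, 90C60.
*Keywords*: vector valued programming, pseudoconvexity, proper efficiency, duality, lower bounds.

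## 1. Introduction

Consider the vector optimization problem

(PV) minimize $f(x)$ subject to $g(x)\le0$,

where $f:\mathbb R^n\to\mathbb R^k$, and write $e=(1,\dots,1)$. Extending the scalar duals of Wolfe [17] and of Mond and Weir [8], Weir [16] introduced, among others, the dual

(DV1) maximize $f(u)$ subject to $\nabla(\lambda\cdot f)(u)+\nabla(y\cdot g)(u)=0$, $\;y\cdot g(u)\ge0$, $\;y\ge0$, $\;\lambda>0$, $\;\lambda\cdot e=1$.

His Theorem 3.4 says that if each $f_i$ is pseudoconvex and $y\cdot g$ is quasiconvex, then no feasible value dominates $f(u)$. Thus a dual point excludes an orthant of objective space. In the convex case the proof of his Theorem 2.4 excludes a whole half-space.

The difference matters when the frontier is to be bounded to within $\varepsilon$. For convex programs, order $\varepsilon^{-(k-1)/2}$ half-spaces suffice; see Klamroth and Tind [6] and Ararat, Ulus and Umer [2]. Orthants are needed in numbers of order $\varepsilon^{-(k-1)}$. They are also the basis of the outer approximation method of Thang *et al.* [14] for strictly quasiconvex programs. A better dual might combine the gradient of one objective at one point with the gradients of other objectives at other points, and it is natural to ask how much can be gained in this way.

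Two other lines of work are related. Weber [15] and Billera and Weber [4] showed that quasiconcave utilities realize a dense family of frontiers; their results concern representability rather than the cost of a bound. Sampaio [13] gave oracle lower bounds for finding one Pareto stationary point. We know of no earlier determination of the exponent studied here.

In this paper the question is answered for the class of programs defined in Section 2, whose gradients are bounded above and below and whose efficient points satisfy uniform multiplier and rank conditions. In this class the worst-case number of points needed is $\varepsilon^{-\alpha+o(1)}$. If $n\ge3k-5$ then $\alpha=k-1$, so no dual using first order information improves on Weir's exponent. For smaller $n$ an improvement is always possible, and we find its exact extent. With three objectives, $\alpha$ is $3/2$, $11/6$ and $2$ for $n=2$, $n=3$ and $n\ge4$ respectively.

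The upper bound adapts the covering of convex bodies by local ellipsoids (see Abdelkader and Mount [1]) and Minty's parametrization of monotone maps [7]. The lower bound hides a perturbation from a local oracle, in the manner of Nemirovsky and Yudin [9]. Its geometry was suggested by the snowflake embeddings of Assouad [3].

## 2. Certificates for pseudoconvex programs

Fix $k\ge3$, $n\ge k-1$ and $L\ge1$. The letters $c,C$ denote positive constants depending only on $n,k,L$, and $\varepsilon$ is sufficiently small. The feasible set $X=\{x:g(x)\le0\}$ is regarded as known. As in [12], we describe the frontier by
$$T_f(w)=\min_{x\in X}\max_i\,(f_i(x)-w_i),\qquad \tau(w)=w+T_f(w)e,\qquad w\in W=[-1,1]^k .$$

DEFINITION. The class $\mathcal P$ consists of the pairs $(X,f)$ in which $X$ is a compact convex subset of $\{|x|\le L\}$ with nonempty interior and the following hold.

(A) Each $f_i$ is $C^1$ and pseudoconvex on $\mathbb R^n$, with $1/L\le|\nabla f_i|\le L$.

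(B) For each $w\in W$ there are $x(w)\in X$ and $\lambda$ such that $f(x(w))=\tau(w)$, $\lambda\cdot e=1$, all $\lambda_i\ge1/L$, and
$$\sum_i\lambda_i\nabla f_i(x(w))\cdot(x-x(w))\ge0\quad\text{for all }x\in X .$$
Moreover, the Jacobian of $f$ at $x(w)$ has at least $k-1$ singular values not less than $1/L$.

If $g$ is convex and differentiable and satisfies Slater's condition, the inequality in (B) provides $y$ such that $(x(w),\lambda,y)$ is feasible for (DV1).

DEFINITION. A finite set $U\subset\mathbb R^n$ is an *$\varepsilon$-certificate* for $(X,f)\in\mathcal P$ if
$$T_{\tilde f}\ge T_f-\varepsilon\quad\text{on }W$$
whenever $(X,\tilde f)\in\mathcal P$ and $\tilde f$ has the same values and gradients as $f$ on $U$. We write $N(\varepsilon)$ for the supremum over $\mathcal P$ of the least size of an $\varepsilon$-certificate.

Suppose that a weak duality theorem is valid on $\mathcal P$ and uses $f$ only through its values and gradients at finitely many points. If it bounds the frontier to within $\varepsilon$, those points form an $\varepsilon$-certificate. Hence a lower bound for $N(\varepsilon)$ applies to every such dual.

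Put
$$d=k-2,\qquad r=\min\{n-k+1,\,2d\},\qquad s=d-\tfrac r2=\tfrac12(3k-5-n)_+ .$$
Let $\psi(m,\mu)=\min\{m,(\mu-m)_+\}$, which is the length of $[m,2m]\cap[0,\mu]$, and define
$$\Delta(s)=\min_{m\in[0,1]^d}\ \max_{\mu\in[0,1]}\Big\{s\mu-\sum_{j=1}^d\psi(m_j,\mu)\Big\},\qquad \beta=d-\Delta(s),\qquad\alpha=1+\beta. \tag{1}$$

THEOREM 2.1. *There is $L_0=L_0(n,k)$ such that, for $L\ge L_0$ and all sufficiently small $\varepsilon$,*
$$\varepsilon^{-\alpha}\exp\big(-C\sqrt{\log(1/\varepsilon)}\big)\le N(\varepsilon)\le C\varepsilon^{-\alpha}\big(\log(1/\varepsilon)\big)^{k-2}.$$
*Here $\alpha=k-1$ if and only if $n\ge3k-5$. If $n\ge4k-7$, then*
$$c\,\varepsilon^{-(k-1)}\le N(\varepsilon)\le C\varepsilon^{-(k-1)}.$$

The upper bound is proved in Section 3 and the lower bound in Section 4. The exponent is evaluated in Section 5. We begin with some consequences of (A) and (B).

LEMMA 2.2. *Let $(X,f)\in\mathcal P$.*

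(i) *For $h\ge0$, every $x$ is within distance $Lh$ of a point at which $f_i$ equals $f_i(x)-h$.*

(ii) *Put $\omega(h)=L^2h$ for $h\ge0$ and $\omega(h)=h/L^2$ for $h\le0$. Then*
$$\nabla f_i(u)\cdot(x-u)\le\omega(f_i(x)-f_i(u)).$$

(iii) *For $w\in W$ and $x\in X$,*
$$\sum_i(\tau_i(w)-f_i(x))_+\le L^5\sum_i(f_i(x)-\tau_i(w))_+ .$$

PROOF. For (i), follow an integral curve of the bounded continuous field $-\nabla f_i/|\nabla f_i|^2$ for time $h$.

For (ii), recall that $f_i(x')\le f_i(u)$ implies $\nabla f_i(u)\cdot(x'-u)\le0$. If $f_i(x)=f_i(u)+h$ with $h\ge0$, take $x'$ from (i). If $f_i(x)=f_i(u)-h$, take $x'=x+(h/L)\nabla f_i(u)/|\nabla f_i(u)|$.

Finally, (ii) and (B) give $\sum_i\lambda_i\omega(f_i(x)-\tau_i(w))\ge0$, and (iii) follows. ∎

By (iii), each $x(w)$ is properly efficient in the sense of Geoffrion [5]. Also, any two points $\tau,\tau'\in\tau(W)$ satisfy
$$|\tau_l-\tau'_l|\le C\max_{i\ne l}|\tau_i-\tau_i'|\qquad(l=1,\dots,k). \tag{2}$$
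Since $T_f$ is 1-Lipschitz for the maximum norm, $\tau(W)$ lies in a cube of side 4.

THEOREM 2.3. (Pareto Type Bound). *Every program in $\mathcal P$ has an $\varepsilon$-certificate consisting of at most $C\varepsilon^{-(k-1)}$ of the points $x(w)$.*

PROOF. By (2), $\tau(W)$ is covered by $C\varepsilon^{-(k-1)}$ cubes of side $\varepsilon$. For each cube meeting $\tau(W)$ choose one point $u=x(w')$ with $f(u)$ in the cube.

Let $\tilde f$ agree with $f$ to first order at $u$. By pseudoconvexity and (B), no $x\in X$ has $\tilde f_i(x)<f_i(u)$ for all $i$; this is Weir's weak duality argument. Hence, if $\tau(w)$ lies in the same cube,
$$T_{\tilde f}(w)\ge\min_i(f_i(u)-w_i)\ge T_f(w)-\varepsilon. \qquad ∎$$

REMARK 2.4. If the points $x(w')$ are used only through their orthants, this order is necessary for every program in $\mathcal P$. Indeed, $\tau(w')\ge\tau(w)-\varepsilon e$ implies $|\tau(w')-\tau(w)|\le C\varepsilon$ by Lemma 2.2(iii), and $\tau(W)$ has the same projection along $e$ as $W$.

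The improvement for small $n$ comes from applying weak duality to one objective at a time.

LEMMA 2.5. *Suppose that $q\cdot x\le b$ for all $x\in X$ with $f_i(x)\le h$. Then there is $u\in X$ with the following property. If $\tilde f_i$ is pseudoconvex and has the same value and gradient as $f_i$ at $u$, then $q\cdot x\le b$ for all $x\in X$ with $\tilde f_i(x)<h$.*

PROOF. We may assume that $Y=\{x\in X:q\cdot x>b\}$ is nonempty. Let $u$ minimize $f_i$ on the closure of $Y$. Then $f_i(u)\ge h$, and $\nabla f_i(u)\cdot(x-u)\ge0$ on $Y$. Pseudoconvexity gives $\tilde f_i\ge h$ on $Y$. ∎

## 3. Upper bounds for certificates

If $n\ge3k-5$, then $s=0$ and $\alpha=k-1$, so Theorem 2.3 applies. In this section we therefore assume $n=d+1+r$.

We use the theory of self-concordant barriers [11, Chapter 2], [10, Chapter 4]. Every closed convex set $K\subset\mathbb R^n$ with nonempty interior has a $\nu$-self-concordant barrier $\Phi$, with $\nu$ depending only on $n$. For $z\in\operatorname{int}K$ and $x\in K$ it satisfies
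$$(\nabla\Phi(z)\cdot v)^2\le\nu\,v\cdot\Phi''(z)v,\qquad \nabla\Phi(z)\cdot(x-z)\le\nu .$$
Put $F=\Phi+|\cdot|^2/2$. This function is self-concordant, and $F''\ge I$. Write $\|v\|_z^2=v\cdot F''(z)v$, and let $\|\cdot\|_z^*$ be the dual norm. The following facts are standard.

(S1) If $\|y-z\|_z=\rho<1$, then $y\in\operatorname{int}K$ and
$$(1-\rho)\|v\|_z\le\|v\|_y\le\frac{\|v\|_z}{1-\rho},\qquad \|\nabla F(y)-\nabla F(z)\|_z^*\le\frac\rho{1-\rho}.$$

(S2) If $\|v\|_z^*\le1/4$, there is $y$ with $\nabla F(y)=\nabla F(z)+v$ and $\|y-z\|_z\le1/3$.

Let $|z|\le L$ and $q=\nabla F(z)+v$, where $\|v\|^*_z\le1/4$. Then
$$q\cdot(x-z)\le C\qquad\text{for all }x\in K\text{ with }|x|\le3L. \tag{3}$$
Indeed, with $y$ as in (S2), we have $q\cdot(x-y)\le\nu+|x|^2/4$ and $q\cdot(y-z)\le(\sqrt\nu+L+1/4)/3$.

Fix such a function $F_0$ for $X$, and such a function $F_{i,h}$ for each set $K_i(h)=\{f_i\le h\}$ with $h\in\varepsilon\mathbb Z$. For $w\in W$ choose $\sigma_i=\sigma_i(w)\in\varepsilon\mathbb Z$ with
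$$\tau_i(w)+\varepsilon\le\sigma_i<\tau_i(w)+2\varepsilon .$$
Each $K_i(\sigma_i)$ contains the ball of radius $\varepsilon/L$ about $x(w)$. Hence $F_0+\sum_iF_{i,\sigma_i}$ has a unique minimizer $z=z(w)$, which lies in $X$. The vectors $\theta_0=\nabla F_0(z)$ and $\theta_i=\nabla F_{i,\sigma_i}(z)$ satisfy
$$\theta_0+\theta_1+\dots+\theta_k=0. \tag{4}$$

LEMMA 3.1. *Fix $w$ and $i\ge1$, and use the norms of $F_{i,\sigma_i}$. Let $q=\theta_i+v$ with $\|v\|_z^*\le1/4$. Let $1\le M\le1/\varepsilon$, and let $z'=z(w')$, where $|\tau(w')-\tau(w)|_\infty\le M\varepsilon$. Then*

(i) $|q|\le C/\varepsilon$;

(ii) $|q\cdot(z'-z)|\le CM$;

(iii) $|\nabla f_j(x(w))\cdot(z'-x(w))|\le CM\varepsilon$ *for every $j$;*

(iv) *the semi-axes $\ell_0\le\dots\le\ell_{n-1}$ of the unit ball of $\|\cdot\|_z$ satisfy $c\varepsilon\le\ell_0\le C\varepsilon$ and $\ell_{n-1}\le1$.*

PROOF. (i) By (3), $\theta_j\cdot(x(w)-z)\le C$ for $j=0,\dots,k$. By (4), these numbers are also at least $-C$. Applying (3) on the ball of radius $\varepsilon/L$ about $x(w)$ gives
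$$(\theta_i\pm v)\cdot(x(w)-z)+(\varepsilon/L)|\theta_i\pm v|\le C .$$
Adding the two inequalities proves (i).

(ii) We have $f_j(z')\le\sigma_j+2M\varepsilon$. By Lemma 2.2(i), $z'$ is within $2LM\varepsilon$ of $K_j(\sigma_j)$. So (3) and (i) give $(\theta_i\pm v)\cdot(z'-z)\le CM$, and likewise $\theta_j\cdot(z'-z)\le CM$ for all $j\ge0$. By (4), $\theta_i\cdot(z'-z)\ge-CM$. These inequalities imply (ii).

(iii) The upper bounds follow from Lemma 2.2(ii). Since $z'\in X$, the lower bounds then follow from (B).

(iv) Part (i) gives $\ell_0\ge c\varepsilon$, and $F''\ge I$ gives $\ell_{n-1}\le1$. By (S1), the open unit ball of $\|\cdot\|_z$ about $z$ lies in $K_i(\sigma_i)$. On that set $\nabla f_i(x(w))\cdot(x-x(w))\le2L^2\varepsilon$. Comparing with (iii) for $w'=w$ and $M=1$ gives $\ell_0\le C\varepsilon$. ∎

Put $\kappa=1/(24\sqrt n)$. For fixed $i$ and $h$, and for $w$ with $\sigma_i(w)=h$, let
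$$E_w=\{x:\|x-z(w)\|_{z(w)}\le\kappa\},$$
the norm being that of $F=F_{i,h}$.

LEMMA 3.2. *A pairwise disjoint family of the ellipsoids $E_w$ has at most $C\varepsilon^{-\beta}(\log(1/\varepsilon))^d$ members.*

PROOF. Put $m_0=0$. For $1\le j\le d$, let $m_j$ be the least multiple of $1/\lceil\log(1/\varepsilon)\rceil$ in $[0,1]$ with $\ell_j\le\varepsilon^{1-m_j}$. Then $m_0\le\dots\le m_d$, and $\ell_j$ is within a constant factor of $\varepsilon^{1-m_j}$ for $0\le j\le d$. There are at most $C(\log(1/\varepsilon))^d$ possible vectors $m$. It is enough to show that at most $C\varepsilon^{-\beta}$ members have a given $m$.

Choose $\mu\in[0,1]$ with $s\mu-\sum_j\psi(m_j,\mu)\ge\Delta(s)$, and put $M=\varepsilon^{-\mu}$. The coordinate $\tau_i(w)$ is confined to an interval of length $\varepsilon$. By (2), the members fall into $C(M\varepsilon)^{-d}$ groups, in each of which $\tau(w)$ stays in a cube of side $M\varepsilon$. We claim that each group has at most
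$$CM^{r/2}\varepsilon^{-\sum_j\psi(m_j,\mu)} \tag{5}$$
members. This suffices, because $d(1-\mu)+r\mu/2+\sum_j\psi(m_j,\mu)\le\beta$.

Fix a member $w_0$ of the group and put $z_0=z(w_0)$. Let $\Pi$ be the orthogonal projection onto the span of the first $d+1$ right singular vectors of the Jacobian at $x(w_0)$. By (B) and Lemma 3.1(iii), $|\Pi(z(w)-z_0)|\le CM\varepsilon$ throughout the group.

Let $\Theta$ be the closed symmetric convex hull of the unit ball $B$, the ball of radius $1/\varepsilon$ in the range of $\Pi$, and the sets $\nabla F(E_w)$ for $w$ in the group. By (S1) and Lemma 3.1,
$$|q|\le C/\varepsilon,\qquad |q\cdot(z(w)-z_0)|\le CM\qquad(q\in\Theta).$$
John's theorem gives a symmetric positive definite matrix $A$ with $AB\subset\Theta\subset\sqrt n\,AB$. Consequently
$$c|\Pi v|/\varepsilon\le|Av|\le C|v|/\varepsilon,\qquad |A(z(w)-z_0)|\le CM,\qquad |A^{-1}\nabla F|\le\sqrt n\ \text{ on }E_w. \tag{6}$$

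Use the coordinates $y=M^{-1/2}A(x-z_0)$, and define
$$\Psi(y)=y+M^{1/2}A^{-1}\nabla F(x).$$
This map is the gradient of a strictly convex function of $y$, so it is injective. Let $E'_w$ be the part of $E_w$ within distance $\sqrt M$ of its centre in the new coordinates. By (6), the sets $\Psi(E'_w)$ are disjoint subsets of a ball of radius $C\sqrt M$.

Let $\eta_0\ge\dots\ge\eta_{n-1}$ be the eigenvalues of $MA^{-1}F''(z(w))A^{-1}$. The volume of $E'_w$ is at least $c\prod_j\min\{\eta_j^{-1/2},\sqrt M\}$. By (S1), the Jacobian determinant of $\Psi$ on $E'_w$ is at least $c\prod_j(1+\eta_j)$. Hence
$$\operatorname{vol}\Psi(E'_w)\ge c\prod_{j=0}^{n-1}\chi(\eta_j),\qquad \chi(\eta)=\max\big\{1,\ \sqrt\eta,\ \min\{\eta^{-1/2},\sqrt M\}\big\}. \tag{7}$$

We estimate the eigenvalues by applying the Courant–Fischer theorem to $M\|v\|_z^2/|Av|^2$. Let $0\le j\le d$. For a lower bound, use the span of the axes numbered $0,\dots,j$. For an upper bound, intersect the span of the axes numbered $j,\dots,n-1$ with the range of $\Pi$; this subspace has dimension at least $n-j-r$. With (6) we obtain
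$$\eta_j\ge cM\varepsilon^{2m_j},\qquad \eta_{j+r}\le CM\varepsilon^{2m_j}.$$

If $m_j\le\mu/2$, select the factor $\chi(\eta_j)$ in (7). If $m_j>\mu/2$, select $\chi(\eta_{j+r})$. In either case the selected factor is at least $c\sqrt M\,\varepsilon^{\psi(m_j,\mu)}$. The $d+1$ selected indices are distinct because $m_j$ is nondecreasing, and the other factors are at least 1. Thus
$$\operatorname{vol}\Psi(E'_w)\ge cM^{(d+1)/2}\varepsilon^{\sum_j\psi(m_j,\mu)} .$$
The total volume is at most $CM^{n/2}$, and (5) follows. ∎

THEOREM 3.3. (Upper Bound). *Every program in $\mathcal P$ has an $\varepsilon$-certificate with at most $C\varepsilon^{-\alpha}(\log(1/\varepsilon))^d$ points.*

PROOF. For each of the $O(1/\varepsilon)$ pairs $(i,h)$ that occur, choose a maximal disjoint family of ellipsoids $E_w$. At each centre $\bar z$ choose vectors $v_1,\dots,v_n$ that are orthogonal and of length $1/4$ for $\|\cdot\|^*_{\bar z}$. Consider the $2n$ vectors $q=\nabla F_{i,h}(\bar z)\pm v_l$.

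Let $H$ be a large constant. The other constants in this proof will not depend on $H$, provided that $H\varepsilon\le1$. If $x\in X$ and $f_i(x)\le h-H\varepsilon$, the ball of radius $H\varepsilon/L$ about $x$ lies in $K_i(h)$. So (3) gives
$$q\cdot(x-\bar z)\le C-H\varepsilon|q|/L. \tag{8}$$
For each of the inequalities (8), put into $U$ the point supplied by Lemma 2.5. By Lemma 3.2, $U$ has the required size.

Let $\tilde f$ agree with $f$ to first order on $U$, and let $w\in W$. Suppose that some $x\in X$ satisfies $\tilde f_i(x)<\sigma_i(w)-H\varepsilon$ for every $i$. Fix $i$, and put $z=z(w)$ and $h=\sigma_i(w)$. By maximality, $E_w$ meets a chosen ellipsoid, with centre $\bar z$ say. By Lemma 2.5, $x$ satisfies (8) for the $2n$ vectors belonging to $\bar z$. Since $|\cdot|$ is convex, it satisfies (8) for every $q$ in their convex hull.

By (S1), the norms at $z$ and $\bar z$ differ by a factor of at most 2, and
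$$\|z-\bar z\|_{\bar z}\le3\kappa,\qquad \|\theta_i-\nabla F_{i,h}(\bar z)\|^*_{\bar z}\le4\kappa .$$
By Lemma 3.1(iv), there is $v$ with $\|v\|^*_z=\kappa$ and $|v|\ge c/\varepsilon$. Both vectors $\theta_i\pm v$ are within $6\kappa=1/(4\sqrt n)$ of $\nabla F_{i,h}(\bar z)$ in $\|\cdot\|_{\bar z}^*$, so both lie in the convex hull.

Averaging (8) over these two vectors gives $\theta_i\cdot(x-\bar z)\le C-cH$. By (3), $\theta_i\cdot(\bar z-z)\le C$ and $\theta_0\cdot(x-z)\le C$. Summing over $i$ and using (4), we get $0\le C-cH$, which is false when $H$ is large.

Hence $T_{\tilde f}(w)\ge T_f(w)-H\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/H$ completes the proof. ∎

## 4. Lower bounds for certificates

In this section the constants depend only on $n$ and $k$. Variables on which $f$ does not depend may be added freely. We write $x=(y,\xi)$, where $y\in\mathbb R^{d+1}$ and $\xi\in\mathbb R^{n-d-1}$.

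DEFINITION. A *configuration of separation* $\varepsilon_0\in(0,1/2]$ is a nonempty finite family, indexed by $a\in\mathcal A$, of data
$$t_j^a\in[0,1],\quad \lambda_j^a\in[\tfrac12,1],\quad \gamma_j^a\in[-1,1]\quad(1\le j\le d),\qquad \varphi^a\in[-\tfrac12,\tfrac12],$$
and vectors $\xi^a,\zeta^a_j\in\mathbb R^{n-d-1}$ with $|\xi^a|\le1$ and $|\zeta^a_j|\le2$. The quantities
$$E_j(a,a')=\gamma_j^{a'}-\gamma_j^a-\zeta_j^a\cdot(\xi^{a'}-\xi^a),$$
$$D(a,a')=\varphi^{a'}-\varphi^a+\sum_j\lambda_j^a\big(t_j^{a'}-t_j^a+E_j(a,a')\big)$$
are required to satisfy
$$E_j(a,a')\le\tfrac12|t_j^{a'}-t_j^a|,\qquad D(a,a')\ge\varepsilon_0\qquad(a\ne a'). \tag{9}$$

LEMMA 4.1. *If $L\ge L_0(n,k)$ and such a configuration exists, then $N(c\varepsilon_0)\ge|\mathcal A|/(2\varepsilon_0)$.*

PROOF. Define the affine functions
$$l_{j,a}(x)=y_j-\gamma_j^a-\zeta_j^a\cdot(\xi-\xi^a)\qquad(j\le d),$$
$$l_{k,a}(x)=\varphi^a-y_{k-1}-\sum_{j\le d}\lambda_j^a\,(l_{j,a}(x)-t_j^a). \tag{10}$$
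Let $\iota=(a,h)$ range over $\mathcal A\times(\varepsilon_0\mathbb Z\cap[0,\frac12])$. There are at least $|\mathcal A|/(2\varepsilon_0)$ such indices. Let $x^\iota$ be the point with $\xi=\xi^a$, $y_j=t_j^a+\gamma_j^a$ for $j\le d$, and $y_{k-1}=\varphi^a-h$. Put $w^\iota=(t^a,\varphi^a-h,h)\in W$. For $\iota'=(a',h')$,
$$l_{j,a}(x^{\iota'})=t_j^{a'}+E_j(a,a'),\qquad l_{k,a}(x^{\iota'})=h'-D(a,a'). \tag{11}$$

Fix one index $\iota_0=(a_0,h_0)$. For $(\sigma,x)\in\mathbb R\times\mathbb R^n$ set
$$H_j=\max_a\big\{l_{j,a}(x)-\tfrac12|\sigma-t_j^a|\big\}-\sigma\quad(j\le d),\qquad R_\iota=l_{k,a}(x)-\tfrac12|\sigma-h|-\sigma,$$
$$H_k=\max\Big\{R_{\iota_0}+|\xi|-2,\ \ \max_\iota R_\iota,\ \ \max_{\iota\ne\iota'}\frac{R_\iota+R_{\iota'}}2+\frac{\varepsilon_0}8\Big\}.$$
Let $H_k^\iota$ be obtained from $H_k$ by omitting $R_\iota$ from the middle maximum only.

By (9) and (11), $R_\iota(h,x^\iota)=0$, and $R_{\iota'}(h,x^\iota)\le-\varepsilon_0/2$ for $\iota'\ne\iota$. Moreover
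$$H_j(t_j^a,x^\iota)=0,\qquad H_k(h,x^\iota)=0,\qquad H_k^\iota(h,x^\iota)\le-\varepsilon_0/8. \tag{12}$$

Each of $H_j,H_k,H_k^\iota$ is convex in $x$ and $C$-Lipschitz, with $\sigma$-derivative in $[-\frac32,-\frac12]$ almost everywhere. Convolve each with the same smooth probability density supported in a ball of radius $\rho$, where $\rho$ is a sufficiently small constant multiple of $\varepsilon_0$. These properties persist, and the values change by at most $C\rho$.

Define $f_j(x)$, $f_k(x)$ and $f_k^\iota(x)$ as the unique zeros in $\sigma$ of the smoothed functions, and put $f_{k-1}(x)=y_{k-1}$. Let $f^\iota$ be $f$ with $f_k$ replaced by $f_k^\iota$, and let $X=\{|x|\le L\}$.

We check that these programs belong to $\mathcal P$. The functions are $C^\infty$, with convex sublevel sets and bounded gradients. For $j\le k-1$, the $y$-gradient of $f_j$ is the $j$th unit vector times a number in $[\frac23,2]$. The $y$-gradient of $f_k$ or $f_k^\iota$ is such a number times a vector in $[-1,-\frac12]^d\times\{-1\}$. A differentiable quasiconvex function with nonvanishing gradient is pseudoconvex. This proves (A) and the rank condition.

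Suppose that all components of $f(x)$, or of $f^\iota(x)$, are at most $C$. Then $l_{j,a_0}(x)$ for $j\le d$, $y_{k-1}$ and $l_{k,a_0}(x)+|\xi|$ are bounded above. Identity (10) then bounds $|x|$. Hence, for $w\in W$, the function $\max_i(f_i-w_i)$ attains its minimum over $\mathbb R^n$ in a ball of radius $C$.

At a minimizer, some convex combination of the active gradients vanishes. The form of the $y$-gradients forces all $k$ coefficients to be at least $c$. So all objectives are active, and (B) holds for $L\ge L_0$. The same argument applies to $f^\iota$.

Next we compare the frontiers. Suppose that $f(x)\le w^\iota-C\rho e$ with $C$ large. Then
$$l_{j,a}(x)<t_j^a\ \ (j\le d),\qquad y_{k-1}<\varphi^a-h,\qquad l_{k,a}(x)<h,$$
which contradicts (10). Thus $T_f(w^\iota)\ge-C\rho$.

On the other hand, (12) gives $f_j(x^\iota)\le w_j^\iota+C\rho$ for $j<k$, and $f_k^\iota(x^\iota)\le h-\varepsilon_0/12+C\rho$. Decreasing every coordinate of $y$ by a small constant multiple of $\varepsilon_0$ shows that $T_{f^\iota}(w^\iota)\le-c\varepsilon_0$. With $\rho$ small enough, and a new constant $c$,
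$$T_{f^\iota}(w^\iota)<T_f(w^\iota)-c\varepsilon_0. \tag{13}$$

Finally, $H_k\ne H_k^\iota$ only where $R_\iota>R_{\iota'}+\varepsilon_0/4$ for all $\iota'\ne\iota$. The smoothed functions therefore agree outside the closed set
$$Z_\iota=\{(\sigma,x):R_\iota\ge R_{\iota'}+\varepsilon_0/8\text{ for all }\iota'\ne\iota\}.$$
These sets are pairwise disjoint. If $(f_k(u),u)\notin Z_\iota$, then $f^\iota=f$ near $u$. Thus each point $u$ distinguishes $f$ from at most one $f^\iota$. By (13), a $c\varepsilon_0$-certificate must contain a different point for each $\iota$. ∎

We construct large configurations by treating $t_1,\dots,t_d$ as rows of digits. Some digits will alter the multipliers $\lambda_j^a$, and others will be copied into $\xi^a$. The next lemma allocates the digits.

LEMMA 4.2. *Let $P$ be even. Divide the array $\{1,\dots,d\}\times\{1,\dots,P\}$ into blocks, block $b$ consisting of columns $2b-1$ and $2b$. There is a set $S$ of positions such that*

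(i) *each block contains at most $2d-r$ positions of $S$;*

(ii) *if $(j,p)$ is the $u$th position of $S$ from the left in row $j$, then $p+u\le P$;*

(iii) $|S|\ge(\beta-r/2)P-2d$.

PROOF. Let $m$ attain the minimum in (1). Form a network with the following arcs:

- from the source to row $j$, with capacity $\lfloor m_jP\rfloor$;
- from row $j$ to block $b$, with capacity 2, whenever $2b\le(1-m_j)P$;
- from each block to the sink, with capacity $2d-r=2s$.

An integral flow determines a set $S$ satisfying (i) and (ii), of size equal to the value of the flow. A cut with $(1-\mu)P/2$ blocks on the source side has capacity at least
$$s(1-\mu)P+\sum_j\big(P\psi(m_j,\mu)-2\big)\ge(s-\Delta(s))P-2d .$$
Since $s-\Delta(s)=\beta-r/2$, the max-flow min-cut theorem gives (iii). ∎

LEMMA 4.3. *Let $K=200d$, let $Q\ge2K$ be an integer, and let $P\ge2$ be even. In dimension $n=d+1+r$ there is a configuration of separation $cQ^{-P-4}$ with $|\mathcal A|\ge\lfloor Q/K\rfloor^{\beta P-2d}$.*

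PROOF. Take $S$ from Lemma 4.2. In each block $b$ choose $r$ positions outside $S$ and label them $[l,b]$, for $1\le l\le r$. Let $\mathcal A$ consist of all arrays with entries in $\{0,\dots,\lfloor Q/K\rfloor-1\}$ that vanish outside $S$ and the labelled positions. At least $\beta P-2d$ entries are free.

If $p_1<p_2<\cdots$ are the columns of $S$ in row $j$, put
$$t_j^a=\sum_pa(j,p)Q^{-p},\qquad \pi_j^a=\sum_ua(j,p_u)Q^{-u},\qquad \xi_l^a=\sum_ba[l,b]\,Q^{-b}.$$
All these numbers lie in $[0,1/K]$. In any such expansion the digits after the $p$th contribute at most $Q^{-p}/K$. So two expansions that first differ at digit $p$ are at a distance between $Q^{-p}/2$ and $Q^{1-p}$.

For a function $G$ with Lipschitz derivative, write
$$B[G](v,v')=G(v')-G(v)-G'(v)(v'-v).$$
This equals the integral of $|v'-\cdot|\,G''$ over the interval between $v$ and $v'$.

We first define $\gamma_j^a$ and $\zeta_j^a$. Say that a gap between consecutive values of $\xi_l$ has *level* $b$ if its endpoints first differ at digit $b$. Let $G_{jl}(0)=G_{jl}'(0)=0$. On a gap of level $b$, let $G''_{jl}=1$ if the position $[l,b]$ is in row $j$, and let $G''_{jl}=-1/(6d)$ otherwise.

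Suppose that two values of $\xi_l$, at distance $\delta$, first differ at digit $b$, and that the digits differ by $i\ge1$. Then $\delta\ge iQ^{-b}/2$. The gaps between them of level other than $b$ have total length at most $(i+1)Q^{-b}/K\le4\delta/K$. Thus $B[G_{jl}]$ differs by at most $8\delta^2/K$ from the value it would have if all these gaps had level $b$. It follows that
$$0.46\,\delta^2\le B[G_{jl}]\le\frac{\delta^2}2\ \ \text{ if }[l,b]\text{ is in row }j,\qquad -\frac{\delta^2}{12d}\le B[G_{jl}]\le0\ \ \text{ otherwise}. \tag{14}$$

Put $c_1=1/(4dQ^2)$ and
$$\gamma_j^a=c_1\sum_lG_{jl}(\xi_l^a),\qquad \zeta_j^a=c_1\big(G'_{jl}(\xi_l^a)\big)_{l=1}^r .$$
Then $E_j(a,a')=c_1\sum_lB[G_{jl}](\xi^a_l,\xi^{a'}_l)$. In the first case of (14), row $j$ differs in some column at most $2b$, so
$$\delta^2\le Q^{2-2b}\le2Q^2|t_j^{a'}-t_j^a| .$$
Since $r\le2d$, the first condition in (9) follows. By (14) we also have, for any $\lambda_j^a\in[\frac12,1]$,
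$$\sum_j\lambda_j^aE_j(a,a')\ge\frac{c_1}{16}|\xi^{a'}-\xi^a|^2. \tag{15}$$

Now let $V_j(0)=0$, and let $V_j'$ be the piecewise linear interpolant of the map $t_j^a\mapsto\pi_j^a$. Put $c_2=c_1/(128dQ^2)$ and
$$\varphi^a=\sum_j\big(c_2V_j(t_j^a)-t_j^a\big),\qquad\lambda_j^a=1-c_2\pi_j^a .$$
All the data lie in the required ranges, and
$$D(a,a')=c_2\sum_jB[V_j](t_j^a,t_j^{a'})+\sum_j\lambda_j^aE_j(a,a').$$

Suppose that row $j$ of $a$ and $a'$ first differs in column $p$, and put $\delta=|t_j^{a'}-t_j^a|$. There are two cases.

If $p=p_u$ belongs to $S$, then for $v$ between $t_j^a$ and $t_j^{a'}$,
$$\big|V_j'(v)-V_j'(t_j^a)-Q^{p-u}(v-t_j^a)\big|\le2Q^{-u}/K .$$
This holds at the interpolation nodes by the estimate for the tails, and hence holds between them. Integrating and using Lemma 4.2(ii),
$$B[V_j]\ge Q^{p-u}\delta^2/2-2\delta Q^{-u}/K\ge Q^{-p-u}/16\ge Q^{-P}/16 .$$

If $(j,p)$ is the labelled position $[l,b]$, then $p\ge2b-1$ and $|\xi_l^{a'}-\xi_l^a|\ge Q^{-b}/2$. Hence
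$$|B[V_j]|\le\delta\le Q^{2-2b}\le4Q^2|\xi^{a'}-\xi^a|^2 .$$

By the choice of $c_2$, the rows in the second case cancel at most half of the right side of (15). If $\xi^a\ne\xi^{a'}$, then $|\xi^{a'}-\xi^a|^2\ge Q^{-P}/4$. If $\xi^a=\xi^{a'}$ and $a\ne a'$, some row is in the first case. In either event $D(a,a')\ge c_2Q^{-P}/16$, as required. ∎

THEOREM 4.4. (Lower Bound). *For $L\ge L_0(n,k)$ and sufficiently small $\varepsilon$,*
$$N(\varepsilon)\ge\varepsilon^{-\alpha}\exp\big(-C\sqrt{\log(1/\varepsilon)}\big).$$
*If $n\ge4k-7$, then $N(\varepsilon)\ge c\,\varepsilon^{-(k-1)}$.*

PROOF. By Lemmas 4.1 and 4.3,
$$N(cQ^{-P-4})\ge Q^{\alpha P-2d}(2K)^{-\beta P}.$$
Take $Q=\lceil\exp\sqrt{\log(1/\varepsilon)}\rceil$, and let $P$ be the largest even integer with $cQ^{-P-4}\ge\varepsilon$. Then $Q^P\ge c\varepsilon^{-1}Q^{-6}$ and $P\le C\sqrt{\log(1/\varepsilon)}$. This gives the first assertion.

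For the second, we use Assouad's theorem [3] that $([0,1],|t-t'|^{1/2})$ embeds bi-Lipschitzly in $\mathbb R^3$. After scaling, there is $\Gamma:[0,1]\to\mathbb R^3$ with $\Gamma(0)=0$ and
$$c|t-t'|\le|\Gamma(t)-\Gamma(t')|^2\le\tfrac12|t-t'| .$$
Let $t^a$ range over a grid of mesh $C\varepsilon$ in $[0,1/(2d)]^d$. Put
$$\xi^a=(\Gamma(t_1^a),\dots,\Gamma(t_d^a)),\qquad \gamma_j^a=|\Gamma(t_j^a)|^2,\qquad\lambda_j^a=1,\qquad\varphi^a=-\sum_jt_j^a .$$
Let $\zeta_j^a$ equal $2\Gamma(t_j^a)$ in the $j$th triple of coordinates and zero elsewhere. Then $E_j=|\Gamma(t_j^{a'})-\Gamma(t_j^a)|^2$ and $D=\sum_jE_j$.

This is a configuration in dimension $4d+1=4k-7$, with at least $c\varepsilon^{-d}$ members and with separation a large constant multiple of $\varepsilon$. Lemma 4.1 completes the proof. ∎

REMARK 4.5. (i) The programs of Lemma 4.1 are $C^\infty$, and their one constraint is inactive at the points $x(w)$. Each $f^\iota$ agrees with $f$ on a neighbourhood of every point that fails to distinguish them. So the lower bound also holds for higher order duals, and for deterministic algorithms that approximate $T_f$ uniformly on $W$, for all programs in $\mathcal P$, using derivatives of any order.

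(ii) The hard program depends on $\varepsilon$, and no uniform bound on its second derivatives is claimed. Theorem 3.3 asserts that a small certificate exists; it does not bound the work needed to find one.

## 5. Examples

We first evaluate $\Delta$ in the main cases.

THEOREM 5.1. (i) *The function $\Delta$ is nondecreasing, $\Delta(0)=0$ and $\Delta(\frac12)=\frac12\,3^{-d}$.*

(ii) *If $s\ge1$ is an integer and $d=ps+b$ with integers $p\ge1$ and $0\le b<s$, then $\Delta(s)=(s-b/2)\,2^{-p}$.*

PROOF. (i) The first two statements are immediate from (1). For $s=1/2$, arrange that $m_1\le\dots\le m_d$. Let $v$ be the inner maximum in (1), and put $v_j=v+m_1+\dots+m_j$, with $v_0=v$. Taking $\mu=m_j$ gives $m_j/2\le v_{j-1}$, so $v_j\le3v_{j-1}$. Taking $\mu=1$ gives $1/2\le v_d\le3^dv$.

Equality holds for $m_j=3^{j-1-d}$. The expression in braces in (1) then has its local maxima at $m_1,\dots,m_d,1$, with common value $m_1/2$.

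(ii) Give the points $\mu=1,\frac12,\frac14,\dots,2^{-p}$ the weights $1,1,2,\dots,2^{p-1}$, whose total is $2^p$. The weighted sum of $\psi(m,\mu)$ is piecewise linear in $m$, and is at most $1/2$ at each node. The weighted sum of $\mu$ is $1+p/2$. Hence
$$2^p\Delta(s)\ge s(1+p/2)-d/2=s-b/2 .$$

For equality, put $\bar m=(1-b/(2s))2^{-p}$. Take $s$ coordinates equal to each of $\bar m,2\bar m,\dots,2^{p-1}\bar m$, and take the other $b$ equal to $1/2$. The expression in braces rises to $s\bar m$ on $[0,\bar m]$, is nonincreasing on $[\bar m,2^p\bar m]$, and then rises to $s\bar m$ at $\mu=1$. ∎

Since $s$ is a multiple of $1/2$, part (i) shows that $\alpha=k-1$ precisely when $n\ge3k-5$. Together with Theorems 2.3, 3.3 and 4.4, this proves Theorem 2.1.

One dimension below the threshold, at $n=3k-6$, the exponent is
$$\alpha=k-1-\frac1{2\cdot3^{k-2}} .$$
At the other extreme, $n=k-1$, it is $k/2$. So in every dimension covered here it exceeds the exponent $(k-1)/2$ that suffices for convex programs.

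For three and four objectives the values of $\alpha$ are as follows.

| | $n=2$ | $n=3$ | $n=4$ | $n=5$ | $n=6$ | $n\ge7$ |
|---|---|---|---|---|---|---|
| $k=3$ | $3/2$ | $11/6$ | $2$ | $2$ | $2$ | $2$ |
| $k=4$ | – | $2$ | $19/8$ | $11/4$ | $53/18$ | $3$ |

The only entry not covered by Theorem 5.1 is $k=n=4$, where $s=3/2$. Averaging over $\mu=1/2$ and $\mu=1$ gives $\Delta\ge5/8$, and $m=(3/8,1/2)$ attains this value.
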